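# Fast Rates without Bernstein: the Minimax Risk of Meta-Learning in Smooth Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without Bernstein's condition, a class of complexity $d$ is learned from $n$ observations at the slow rate $\sqrt{d/n}$. For general bounded losses, existing guarantees for meta-learning reduce $d$ but keep the square root. In this paper, we show that meta-learning can remove it. We consider any bounded loss, any class of VC type, and $T$ tasks whose risk functions are spread over an unknown $D$-dimensional surface of smoothness $s>1$. Our main result is that the minimax excess risk on a new task is of order
$$\min\Big\{1,\ \sqrt{d/n},\ n^{-\min(s,2)/2}+\big(d/(nT)\big)^{s/(2s+D)}\Big\},$$
with no logarithmic factor. For a flat surface, the last entry becomes $1/n+\sqrt{d/(nT)}$, which is $O(1/n+d/T)$. No margin, convexity or realizability assumption is made, and no model of the data is given to the learner. We further prove that the Gibbs algorithm cannot achieve these rates with any prior, and we apply the result to label shift and to shared representations.

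**Keywords:** meta-learning, fast rates, Bernstein's condition, minimax rates, task diversity, errors in variables.

## 1. Introduction

A system that has solved many related problems should need few examples to solve the next one. A diagnostic tool deployed in many hospitals, for instance, should adapt to a new hospital from a small number of records. Meta-learning studies this use of past experience (Thrun and Pratt, 1998; Baxter, 2000). Transfer learning relates a given source to a given target, and multi-task learning is judged on a fixed list of tasks. In meta-learning, the tasks are drawn from an *environment*, and the learner is judged on a fresh draw.

Learning then takes place at two levels. Within a task, an algorithm turns $n$ observations into a predictor. At the meta level, $T$ earlier tasks are used to choose this algorithm, through a representation (Maurer et al., 2016), an initialization (Finn et al., 2017) or a prior (Pentina and Lampert, 2014). Theory usually describes the gain as a reduction of the complexity of the new task. We ask whether the gain can be of another kind: can past tasks turn a slow rate into a fast one?

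## 2. Approach and Contributions

The classical route to fast rates is Bernstein's condition (Mammen and Tsybakov, 1999; Bartlett and Mendelson, 2006). Riou, Alquier and Chérief-Abdellatif (2023) showed that a version of it is automatic at the meta level when one learns the prior $\pi$ of the Gibbs algorithm. Their excess risk bound has the form
$$\inf_\pi \mathbb E_t\big[(d_{\pi,t}/n)^{a}\big]+1/T,$$
where $d_{\pi,t}$ is the complexity of task $t$ under $\pi$. Here $a=1$ if the tasks themselves satisfy Bernstein's condition, and $a=1/2$ otherwise. The condition is thus still needed within tasks, where it is restrictive. With the 0–1 loss, it rules out tasks that come arbitrarily close to a tie for the optimum between two substantially different classifiers.

We replace this condition by the diversity of the tasks. The risk function of a new task cannot be estimated faster than $n^{-1/2}$. However, the estimation error has two parts. The part *along* the environment amounts to mistaking the new task for a nearby one, and on average it costs only its square. The part *across* the environment costs its full size, but past tasks can remove it. The difficulty is to do so when the surface is unknown, has no given coordinates, and is seen only through tasks that are each observed with noise $n^{-1/2}$, far above the accuracy $1/n$ we aim for.

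**Overview of the paper:**

- In Section 3, we state the assumptions and recall the rate of learning in isolation.
- In Section 4, we prove a substitute for Bernstein's condition and state our main result, the minimax rate in $n$, $T$ and $d$. We show that no prior achieves it, and we give a simple procedure for flat environments.
- In Section 5, we treat label shift and shared representations.
- In Section 6, we compare our results with earlier work.

## 3. Problem Definition and Notations

Let $\mathcal Z$ be an observation space, $\Theta$ a decision space and $\ell:\mathcal Z\times\Theta\to[0,1]$ a loss. A task is a distribution $P$ on $\mathcal Z$, with risk $R_P(\theta)=\mathbb E_{Z\sim P}\,\ell(Z,\theta)$. Tasks $P_1,\dots,P_{T+1}$ are drawn independently from an environment $\mathcal P$, with $T\ge1$. Task $t$ provides a sample $\mathcal S_t$ of $n$ independent observations, and we write $R_t=R_{P_t}$.

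A meta-learner is a possibly randomized map from $(\mathcal S_1,\dots,\mathcal S_{T+1})$ to a decision $\hat\theta$. Its meta-risk and the oracle meta-risk are
$$\mathcal E(\hat\theta)=\mathbb E\,R_{T+1}(\hat\theta),\qquad \mathcal E^*=\mathbb E\inf_\theta R_{T+1}(\theta).$$

For $n\ge4$, we take four disjoint blocks of size $m=\lfloor n/4\rfloor$ in each sample, and $\hat R_t^{(j)}$ is the empirical risk on block $j$. The Euclidean norm is $|\cdot|$, and $I=[0,1]^D$. We assume the usual measurability conditions and the existence of empirical minimizers; near-minimizers would do.

### 3.1 Assumptions on the loss and on the environment

**Assumption 1 (Complexity).** There is $d\ge1$ such that, for every finitely supported distribution $Q$ and every $\eta\in(0,1]$, the class $\{\ell(\cdot,\theta):\theta\in\Theta\}$ contains an $\eta$-net in $L^2(Q)$ of size at most $(\mathrm e/\eta)^d$.

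A finite class satisfies this with $d=\max(1,\log|\Theta|)$. A loss class of finite VC dimension or pseudo-dimension satisfies it with $d$ proportional to that dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7).

For $1<s<\infty$, put $p=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ be the set of functions on $\mathbb R^D$ whose partial derivatives of orders $1,\dots,p$ are bounded by $L$, those of order $p$ being $(s-p)$-Hölder with constant $L$. By convention, $\mathcal H(\infty,L)$ is the set of *affine* functions with partial derivatives bounded by $L$. We call this the flat case.

**Assumption 2 (Smooth environment).** Each task $P$ has an unobserved position $W\in I$, and there is an unknown function $r:\mathbb R^D\times\Theta\to\mathbb R$ such that $R_P=r(W,\cdot)$ almost surely. Moreover:

1. (Spread) $W$ has a density $q$ with $1/L\le q\le L$ on $I$.
2. (Smoothness) $r(\cdot,\theta)\in\mathcal H(s,L)$ for every $\theta$.
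3. (Diversity) $\sup_\theta|r(w,\theta)-r(w',\theta)|\ge|w-w'|/L$ for all $w,w'\in I$.

Smoothness concerns the dependence on the task, and nothing is assumed about the dependence on $\theta$. In particular, Bernstein's condition,
$$\mathbb E_P\big[(\ell(Z,\theta)-\ell(Z,\theta_P^*))^2\big]\le c\,\big(R_P(\theta)-R_P(\theta^*_P)\big)$$
with $\theta_P^*$ a minimizer of $R_P$, may fail for every task and every $c$.

We write $\sigma=\min(s,2)$ and $\Delta(w,\theta)=r(w,\theta)-\inf_{\theta'}r(w,\theta')$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $(D,s,L)$.

### 3.2 Learning in Isolation

By Lemma 7 in Appendix A, empirical risk minimization (ERM) on $\mathcal S_{T+1}$, or on one of its blocks, satisfies
$$\mathcal E(\mathrm{ERM})-\mathcal E^*\lesssim\min\{1,\sqrt{d/n}\}.\tag{1}$$
Without past tasks, this rate cannot be improved under Assumption 2 (Remark 12).

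## 4. Main Results

### 4.1 A substitute for Bernstein's condition at the task level

We first show that solving a task at distance $\delta$ from the right one costs only $\delta^2$ on average. The idea is classical in convex analysis (see Section 6). We need a version that is uniform over all classes and lets the error depend on the task in any way.

**Theorem 1.** *Suppose that items 1 and 2 of Assumption 2 hold. Let $\hat\theta\in\Theta$ and $\tilde W\in\mathbb R^D$ be random variables such that $\mathbb E[|\tilde W-W|^4\mid W]\le\delta^4$ almost surely. If the gradients $\nabla r(\cdot,\theta)$ are $H$-Lipschitz, then*
$$\mathbb E\,\Delta(W,\hat\theta)\le2\,\mathbb E\,\Delta(\tilde W,\hat\theta)+13\,LD(H+2L)\,\delta^2 .$$
*For every $s>1$, the same bound holds with the last term replaced by $O(\delta^\sigma+\delta^2)$.*

**Proof.** Let $r^*=\inf_\theta r(\cdot,\theta)$ and $g(w)=H|w|^2/2-r^*(w)$. The function $g$ is a supremum of convex functions, hence convex. The function $\Delta(\cdot,\theta)-g=r(\cdot,\theta)-H|\cdot|^2/2$ is concave. Since $\Delta(w+2u,\theta)\ge0$,
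$$\begin{aligned}\Delta(w,\theta)-2\Delta(w+u,\theta)&\le g(w)-2g(w+u)+g(w+2u)\\&\le g(w+2u)+g(w-2u)-2g(w).\end{aligned}\tag{2}$$
The second line uses $3g(w)\le2g(w+u)+g(w-2u)$.

Let $\xi$ be a standard Gaussian vector, $g_\tau(w)=\mathbb E\,g(w+\sqrt\tau\xi)$ and $B_\tau=\sum_j\partial_j^2g_\tau$. Then $B_\tau\ge0$ and $\partial_\tau g_\tau=B_\tau/2$. As $r^*$ is $L$-Lipschitz in each coordinate, integration in the $j$-th coordinate gives $\int_I\partial_j^2g_\tau\le H+2L$. Therefore
$$\mathbb E\,B_\tau(W)\le LD(H+2L)\quad\text{for all }\tau>0.\tag{3}$$

Let $c_0=\mathbb E|\xi_1|$ and $\tau=4|u|^2/c_0^2\le6.3|u|^2$. Given the sign of $\langle\xi,u\rangle$, the mean of $\sqrt\tau\xi$ is $\pm2u$. By Jensen's inequality, the right-hand side of (2) is at most $2(g_\tau(w)-g(w))$, hence at most $\int_0^{6.3|u|^2}B_\tau(w)\,d\tau$.

Now take $w=W$ and $u=\tilde W-W$. By Fubini's theorem and Markov's inequality given $W$, the expectation of this integral is at most
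$$\int_0^\infty\mathbb E B_\tau(W)\,\min\{1,(6.3\,\delta^2/\tau)^2\}\,d\tau .$$
By (3), this is at most $12.6\,LD(H+2L)\delta^2$. This proves the first claim, and the second for $s\ge2$.

For $s<2$, apply the first claim to $r_\delta(w,\theta)=\mathbb E\,r(w+\delta\xi,\theta)$. Taylor's formula gives $|r_\delta-r|\lesssim\delta^s$. The Hessian of $r_\delta$ equals $\delta^{-1}\mathbb E[(\nabla r(w+\delta\xi,\theta)-\nabla r(w,\theta))\xi^\top]$, so one can take $H\lesssim\delta^{s-2}$. ∎

To see the link with Bernstein's condition, consider the flat case. An inequality $|\nabla r(\theta)-\nabla r(\theta_w^*)|^2\le c\,\Delta(w,\theta)$ would imply $\Delta(w,\theta)\le2\Delta(w+u,\theta)+c|u|^2$. Theorem 1 gives this consequence on average over the tasks, without the inequality.

### 4.2 Minimax Rate for Meta-learning

With the convention $s/(2s+D)=1/2$ in the flat case, let
$$\psi=\min\Bigg\{1,\ \sqrt{\frac dn},\ \ n^{-\sigma/2}+\Big(\frac d{nT}\Big)^{\frac s{2s+D}}\Bigg\}.$$

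**Theorem 2.** *Let $D\ge1$, $s\in(1,\infty]$ and $L\ge1$.*

*(a) For every loss satisfying Assumption 1 and all $n,T\ge1$, there is a meta-learner such that, in every environment satisfying Assumption 2,*
$$\mathcal E(\hat\theta)-\mathcal E^*\lesssim\psi .$$
*It uses no knowledge of the environment other than $(D,s,L)$.*

*(b) Let $L\ge4\sqrt D$ and $d\ge2+\log D$. There is a loss satisfying Assumption 1 such that, for all $n,T\ge1$, every meta-learner has $\mathcal E(\hat\theta)-\mathcal E^*\gtrsim\psi$ in some environment satisfying Assumption 2.*

The two parts are proved in Appendices B and C. For $s\ge2$ and $d\le n$, the theorem gives the following picture, up to constants.

| Number of tasks | Minimax excess risk |
|---|---|
| $T\le(n/d)^{D/(2s)}$ | $\sqrt{d/n}$, as in isolation |
| $T=(n/d)^{1+D/s}$ | $d/n$, as if Bernstein's condition held |
| $T\ge d\,n^{1+D/s}$ | $1/n$, whatever the complexity of the class |

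The meta-learner has four ingredients. First, a bounded number of hypotheses serve as *probes*, whose risks identify a task. Second, a candidate *chart* turns the empirical risks of the probes into a nearly unbiased position. Third, the empirical risk functions of past tasks are regressed on these positions, and the fitted function is minimized. Fourth, the probes and the chart are chosen by validation across tasks. The main step is Lemma 11: although the positions are noisy, the fitted function is close to the exact risk function at *some* position near the new task. Theorem 1 then applies.

Learning a prior cannot replace this construction.

**Proposition 3.** *For the loss of Theorem 2(b) and every $n$, there is a flat environment satisfying Assumption 2 in which the Gibbs posterior*
$$\rho(d\theta)\propto\exp\Big(-\alpha\sum_{Z\in\mathcal S_{T+1}}\ell(Z,\theta)\Big)\pi(d\theta)$$
*has excess risk at least $1/(32\sqrt n)$. This holds for every prior $\pi$ and every $\alpha>0$, even if they depend on the environment and on the past tasks.*

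The proof is in Appendix C. We also show there that neither spread nor diversity can simply be dropped. The meta-learner of Theorem 2 searches over exponentially many charts, and its constants may grow very fast with $D$.

**Open Question 1.** *For finite $s$, can the rate $\psi$ be achieved in polynomial time, given an oracle for weighted risk minimization?*

### 4.3 A Simple Case: Flat Environments

In the flat case, it suffices to write the new task as a combination of past ones. Given $\Psi\subseteq\Theta$, let $\hat\gamma\in\mathbb R^T$ solve the convex program
$$\min_\gamma\ \sup_{\theta\in\Psi}\Big|\sum_{t=1}^T\gamma_t\hat R^{(1)}_t(\theta)-\hat R^{(1)}_{T+1}(\theta)\Big|\quad\text{subject to}\quad\sum_t\gamma_t=1,\quad|\gamma|^2\le\frac{8LD}T,$$
and let $\hat\theta_\Psi$ minimize $\sum_t\hat\gamma_t\hat R_t^{(2)}$ over $\Theta$.

**Proposition 4.** *Let $n\ge4$, and let Assumptions 1 and 2 hold with $s=\infty$. Suppose that $\Psi$ satisfies Assumption 1 with constant $d_\Psi$, and that $\sup_{\theta\in\Psi}|r(w,\theta)-r(w',\theta)|\ge|w-w'|/(2L)$ on $I$. With probability at least $1-(D+1)\mathrm e^{-T/(32LD)}$ over $P_1,\dots,P_T$,*
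$$\mathbb E\big[R_{T+1}(\hat\theta_\Psi)\mid P_1,\dots,P_T\big]-\mathcal E^*\le C\Big(\frac{L^5D^2d_\Psi}n+\sqrt{\frac{LDd}{nT}}\Big),$$
*where $C$ is an absolute constant.*

The choice $\Psi=\Theta$ already gives an excess risk of order $d/n+1/T$, with constants polynomial in $D$ and $L$.

**Proof.** Let $v(w)=(1,w)$, $\Sigma=\mathbb E\,v(W)v(W)^\top$, and let $\hat\Sigma$ be its empirical version on the $T$ past tasks. Comparing $q$ with the uniform density gives $v(w)^\top\Sigma^{-1}v(w)\le L(1+3D)\le4LD$ on $I$. By fact (F2) of Appendix A, $\hat\Sigma\succeq\Sigma/2$ with the stated probability. We condition on past tasks for which this holds.

Write $W=W_{T+1}$. The weights $\gamma_t^*=v(W)^\top\hat\Sigma^{-1}v(W_t)/T$ satisfy
$$\sum_t\gamma_t^*v(W_t)=v(W),\qquad|\gamma^*|^2=v(W)^\top\hat\Sigma^{-1}v(W)/T\le8LD/T,$$
so they are feasible. Put $\zeta_t=\sup_\Psi|\hat R_t^{(1)}-R_t|$ and
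$$\zeta=\zeta_{T+1}+\Big(\frac{8LD}T\sum_{t\le T}\zeta_t^2\Big)^{1/2}.$$
For feasible $\gamma$, flatness gives $\sum_t\gamma_tR_t=r(\sum_t\gamma_tW_t,\cdot)$. By the Cauchy–Schwarz inequality, the objective is within $\zeta$ of $\sup_\Psi|r(\sum_t\gamma_tW_t,\cdot)-r(W,\cdot)|$, which vanishes at $\gamma^*$. The diversity of $\Psi$ extends to $\mathbb R^D$ by homogeneity. Hence $\tilde W=\sum_t\hat\gamma_tW_t$ satisfies $|\tilde W-W|\le4L\zeta$.

By Lemma 7, Theorem 1 applies with $H=0$ and $\delta^2=CL^3Dd_\Psi/n$. Finally,
$$\Delta(\tilde W,\hat\theta_\Psi)\le2\sup_\theta\Big|\sum_t\hat\gamma_t(\hat R_t^{(2)}-R_t)(\theta)\Big|.$$
Given the tasks, the second blocks are independent of $\hat\gamma$. Lemma 7 bounds the expectation of the right-hand side by $C\sqrt{LDd/(nT)}$. ∎

## 5. Applications of Theorem 2

### 5.1 Learning under Label Shift

Consider classification with labels $0,\dots,D$ and the 0–1 loss. The tasks share their class-conditional distributions, which are arbitrary and unknown. In the task at position $w$, label $j\ge1$ has probability $w_j/D$.

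**Corollary 5.** *Suppose that Assumption 1 holds, that $\Theta$ contains the constant classifiers, and that the density of $W$ lies in $[1/B,B]$. Then some meta-learner satisfies*
$$\mathcal E(\hat\theta)-\mathcal E^*\le C(D,B)\Big(\frac1n+\sqrt{\frac d{nT}}\Big),$$
*uniformly over all class-conditional distributions.*

**Proof.** Every risk is affine in $w$, with partial derivatives bounded by $1/D$. The constant classifier $j$ has risk $1-w_j/D$. So Assumption 2 holds with $s=\infty$ and $L=\max(B,D^{3/2})$. ∎

The classes may overlap in any way, and $\Theta$ need not contain a Bayes classifier.

### 5.2 Learning with a Shared Representation

Let $Z=(X,Y)$ with $Y\in\{0,1\}$. The tasks share the law of $X$, and $\mathbb P(Y=1\mid X=x)=F(x,w)$. An example is $F(x,w)=\varphi(\langle w,\Phi(x)\rangle)$, with an unknown smooth link $\varphi$ and an unknown bounded representation $\Phi$.

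**Corollary 6.** *Suppose that $F(x,\cdot)\in\mathcal H(s,L)$ for all $x$, with $s\ge2$. Under Assumption 1, spread and diversity, some meta-learner satisfies*
$$\mathcal E(\hat\theta)-\mathcal E^*\lesssim\frac1n+\Big(\frac d{nT}\Big)^{s/(2s+D)}.$$

**Proof.** We have
$$r(w,\theta)=\mathbb E\big[\ell(X,0,\theta)+F(X,w)\big(\ell(X,1,\theta)-\ell(X,0,\theta)\big)\big].$$
The factor multiplying $F$ lies in $[-1,1]$, so $r(\cdot,\theta)\in\mathcal H(s,L)$. ∎

The bound contains no complexity term for $\Phi$, which is never estimated.

## 6. Discussion

**Theoretical bounds in meta-learning.** For general bounded or Lipschitz losses, the bounds of Baxter (2000), Maurer et al. (2016), Tripuraneni et al. (2020) and the agnostic bounds of Aliakbarpour et al. (2024) contain a term of order $n^{-1/2}$ for the new task. Faster rates have been obtained from the curvature of the square loss (Du et al., 2021; Fukuchi et al., 2026), from Bernstein's condition with a common optimal hypothesis (Hanneke and Kpotufe, 2022), or from small empirical risks (Zakerinia and Lampert, 2025). Task diversity serves in Tripuraneni et al. (2020) and Du et al. (2021) to identify a representation. To our knowledge, Theorem 2 is the first result in which it yields the fast within-task rate for arbitrary bounded losses in an unknown environment.

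**Comparison to Riou et al. (2023).** We use their framework and their notion of excess risk. Their general bound assumes no structure on the environment, whereas ours needs Assumption 2. In return, we dispense with Bernstein's condition within tasks and obtain matching lower bounds. Proposition 3 shows that their exponent $1/2$ is a limitation of the Gibbs algorithm itself. Our weights depend on the new sample, as in conditional meta-learning (Denevi et al., 2020). We do not address their open question on variational approximations.

**Comparison to Mansour et al. (2021) and Wegel et al. (2026).** Mansour et al. obtain a term of order $\sqrt{K/n}$, up to logarithms, for a target that is a mixture of $K$ sources. Wegel et al. extend such bounds to targets that are monotone in $K$ exactly known source risks. They also obtain fast rates without Bernstein's condition, against the dictionary of source-optimal models and under a curvature assumption on the Pareto front. These guarantees hold for each target, while ours is an average over targets. On the other hand, we compete with the whole class, assume no such curvature, and see only $n$ observations per source.

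**Origin of the tools.** Bayes regret of order $1/n$ is classical for a known model, a smooth prior and finitely many actions (Guthrie and Johns, 1959; Komiyama et al., 2024). Theorem 1 is a quantitative form of Alexandrov's theorem that convex functions are twice differentiable almost everywhere. Its proof uses Gaussian smoothing as in Abernethy et al. (2014). The weights of Section 4.3 are a synthetic control (Abadie et al., 2010), and smoothing over unobserved positions appears in Lee et al. (2016). Lemma 8 follows the reduction from meta-learning to multi-task learning in Aliakbarpour et al. (2024). Appendix B also uses Le Cam's one-step estimator, local polynomial regression (Tsybakov, 2009), and the principle that small centered measurement errors cause a second-order bias (Chesher, 1991).

## 7. Conclusion and open problems

We determined the minimax excess risk of meta-learning in smooth environments. Once $s\ge2$, enough tasks turn the rate $\sqrt{d/n}$ into $1/n$ without Bernstein's condition. Besides Open Question 1, it remains to find the sharp dependence on $D$, and to decide whether the lower bound on the density can be removed.

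## Appendix A. Some Useful Formulas

**Lemma 7.** *Let Assumption 1 hold. Fix tasks $P_t$ and weights $\gamma_t$, and let $\hat R_t$ be empirical risks on independent samples of size $m$. For $j\ge1$, the $L^j$ norm of $\sup_\theta|\sum_t\gamma_t(\hat R_t-R_t)(\theta)|$ is at most $C_j|\gamma|\sqrt{d/m}$.*

**Proof.** After symmetrization, and given the data, the process is sub-Gaussian for the metric $|\gamma|m^{-1/2}\|\cdot\|_{L^2(Q)}$. Here $Q$ gives mass $\gamma_t^2/(m|\gamma|^2)$ to each observation of task $t$. Dudley's entropy bound gives the case $j=1$. By the bounded differences inequality, the supremum exceeds its mean by $x|\gamma|/\sqrt m$ with probability at most $\mathrm e^{-2x^2}$, which gives the other moments. ∎

We also use three known facts.

**(F1)** For $s<\infty$, the functions of $\mathcal H(s,L)$ that map $I$ into $[0,1]$ have $\eta$-entropy $O(\eta^{-D/s})$ for the supremum norm on $I$. This is due to Kolmogorov and Tikhomirov; see van der Vaart and Wellner (1996, Theorem 2.7.1).

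**(F2)** Let $v_1,\dots,v_T\in\mathbb R^{D+1}$ be i.i.d., with $\mathbb E\,v_tv_t^\top=\Sigma$ and $v_t^\top\Sigma^{-1}v_t\le\mu$. Then $T^{-1}\sum_tv_tv_t^\top\succeq\Sigma/2$ with probability at least $1-(D+1)\mathrm e^{-T/(8\mu)}$ (Tropp, 2012, Theorem 1.1).

**(F3)** If $\mathrm{KL}(Q\|Q')\le1/2$, the two error probabilities of any test between $Q$ and $Q'$ sum to at least $1/2$, by Pinsker's inequality. The divergence between two $\pm1$ variables with means $f$ and $-f$ is at most $4f^2$ when $|f|\le1/2$.

## Appendix B. Proof of Theorem 2(a)

Let $\psi_0=n^{-\sigma/2}+(d/(nT))^{s/(2s+D)}$, and let $c_*>0$ be a small constant depending on $(D,s,L)$. If $\psi_0\ge c_*\min\{1,\sqrt{d/n}\}$, then ERM suffices by (1). We therefore assume
$$\psi_0<c_*\min\{1,\sqrt{d/n}\}.\tag{4}$$
For small $c_*$, this forces $n\ge4$ and $T\ge3$. We take three disjoint groups of $T_0=\lfloor T/3\rfloor\ge T/5$ past tasks. Group 1 provides candidate probes, group 2 is used for regression, and group 3 for selection.

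### B.1 Selecting an algorithm

An *algorithm* $A$ maps the first three blocks of a sample to $\Theta$. Let $\mathcal E(A)$ be its meta-risk. Given a finite set $\mathcal A$ of algorithms, let $\mathcal T$ consist of group 3 and task $T+1$. Let $\hat A$ minimize
$$\hat{\mathcal L}(A)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\hat R^{(4)}_t(A(\mathcal S_t))$$
over $\mathcal A$, with ties broken in a fixed order. The meta-learner returns $\hat\theta=\hat A(\mathcal S_{T+1})$.

**Lemma 8.** $\mathcal E(\hat\theta)\le\min_{A\in\mathcal A}\mathcal E(A)+\sqrt{\log|\mathcal A|/(2mT_0)}$.

**Proof.** Define $\mathcal L(A)$ like $\hat{\mathcal L}(A)$, with $R_t$ in place of $\hat R_t^{(4)}$. The tasks in $\mathcal T$ are exchangeable and $\hat A$ is symmetric in them, so $\mathcal E(\hat\theta)=\mathbb E\,\mathcal L(\hat A)$. Given the tasks and their first three blocks, $\hat{\mathcal L}(A)$ is an average of $m|\mathcal T|$ independent variables in $[0,1]$, with mean $\mathcal L(A)$. Hoeffding's lemma gives
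$$\mathbb E\max_A(\mathcal L-\hat{\mathcal L})(A)\le\sqrt{\log|\mathcal A|/(2m|\mathcal T|)}.$$
Finally, $\mathbb E\,\hat{\mathcal L}(\hat A)\le\min_A\mathbb E\,\hat{\mathcal L}(A)=\min_A\mathcal E(A)$. ∎

We will build $\mathcal A$ from groups 1 and 2, and apply the lemma conditionally on them.

### B.2 Finding probes

**Lemma 9.** *There are an integer $N=N(D,s,L)$ and a set $\Theta_0\subseteq\Theta$, computed from group 1, with $\log|\Theta_0|\lesssim d$ and the following property. Except with probability $O(\sqrt{d/(nT)}+1/T)$, there exist $\vartheta_1,\dots,\vartheta_N\in\Theta_0$ such that*
$$\max_j|r(w,\vartheta_j)-r(w',\vartheta_j)|\ge\frac{|w-w'|}{2L}\quad\text{for all }w,w'\in I.\tag{5}$$

**Proof.** Let $\mathcal K$ be the set of restrictions to $I$ of the functions in $\mathcal H(s,L)$ that map $I$ into $[0,1]$. It contains every $r(\cdot,\theta)$, by continuity and because $q>0$. As $s>1$, the Arzelà–Ascoli theorem shows that $\mathcal K$ is relatively compact in $C^1(I)$.

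Call $f,f'\in\mathcal K$ *close* if $\sup_I|\nabla f-\nabla f'|\le1/(4L)$. Compactness has two consequences. First, $\mathcal K$ can be partitioned into $N$ pieces, each made of pairwise close functions. Second, there is $\eta\in(0,1]$ such that $\int_I|f-f'|\le3L\eta$ implies that $f$ and $f'$ are close. Indeed, the inclusion into $L^1(I)$ is continuous and injective on the compact closure of $\mathcal K$, so its inverse is uniformly continuous. Both $N$ and $\eta$ depend only on $(D,s,L)$.

Let $Q$ be the empirical distribution of the pooled first blocks of group 1, and let $\Theta_0$ be an $\eta$-net in $L^2(Q)$ given by Assumption 1. The class $\{|\ell(\cdot,\theta)-\ell(\cdot,\theta')|\}$ satisfies Assumption 1 with constant $4d$. By Lemma 7 and Markov's inequality, except with probability $O(\sqrt{d/(nT)})$, all pairs $\theta,\theta'$ satisfy
$$\frac1{T_0}\sum_t|R_t(\theta)-R_t(\theta')|\le\frac1{T_0}\sum_t\mathbb E_{P_t}|\ell(Z,\theta)-\ell(Z,\theta')|\le\mathbb E_Q|\ell(Z,\theta)-\ell(Z,\theta')|+\eta .$$
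Next, apply Chebyshev's inequality on a finite $\eta/8$-net of $\mathcal K$ for the supremum norm. Except with probability $O(1/T)$, all $f,f'\in\mathcal K$ satisfy
$$\int_I|f-f'|\,q\le\frac1{T_0}\sum_t|f-f'|(W_t)+\eta .$$

On these two events, every $\theta$ has some $\theta'\in\Theta_0$ with $\int_I|r(\cdot,\theta)-r(\cdot,\theta')|\le3L\eta$, so these two functions are close. Choose one element of $\Theta_0$ in each piece that contains one, with repetitions to reach $N$. Every $\nabla r(\cdot,\theta)$ is then uniformly within $1/(2L)$ of some $\nabla r(\cdot,\vartheta_j)$ on $I$. Integrating along the segment $[w,w']$ and using diversity gives (5). ∎

### B.3 Locating a task

In Sections B.3 and B.4, $s$ is finite and $h\in(0,1/2]$ is a bandwidth. Put
$$\delta=n^{-1/2}+h^s,\qquad\beta=n^{-\sigma/2}+h^s,\qquad k=T_0h^D .$$
Note that $\delta^2\lesssim\delta^\sigma\lesssim\beta$.

Let $\mathcal X$ be the set of maps $x:\mathbb R^D\to\mathbb R^N$ with coordinates in $\mathcal H(s,L)$, such that $x(I)\subseteq[0,1]^N$ and $|x(w)-x(w')|\ge|w-w'|/(2L)$ on $I$. By (F1), it contains an $h^s$-net $\mathcal X_h$ for the supremum norm on $I$, with $\log|\mathcal X_h|\lesssim h^{-D}$.

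A *chart* is a pair $(\vartheta,x)\in\Theta_0^N\times\mathcal X_h$. Write $x_0(w)=(r(w,\vartheta_j))_{j\le N}$. The chart is *accurate* if (5) holds and $\sup_I|x-x_0|\le h^s$. On the event of Lemma 9, an accurate chart exists, because (5) implies $x_0\in\mathcal X$.

The Jacobian $J(w)$ of $x$ satisfies $|J(w)u|\ge|u|/(2L)$ for $w\in I$. Its pseudo-inverse $J(w)^+$ is thus a left inverse of norm at most $2L$. Given a sample, let $\hat x_1,\hat x_2\in\mathbb R^N$ be the empirical risks of the probes on blocks 1 and 2, and define
$$\bar W\in\arg\min_{w\in I}|x(w)-\hat x_1|,\qquad\hat W=\bar W+J(\bar W)^+\big(\hat x_2-x(\bar W)\big).$$

**Lemma 10.** *For a fixed accurate chart, the error $e=\hat W-W$ satisfies, for every $j\ge0$,*
$$\mathbb E[|e|^j\mid P,W]\le C(j,D,s,L)\,\delta^j\qquad\text{and}\qquad\big|\mathbb E[e\mid P,W]\big|\lesssim\beta .$$

**Proof.** Given the task, the vectors $\xi_i=\hat x_i-x_0(W)$ are independent and centered, with $j$-th moments of order $n^{-j/2}$. By the definition of $\bar W$,
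$$|\bar W-W|\le2L|x(\bar W)-x(W)|\le4L(|\xi_1|+h^s).$$
Moreover,
$$e=J(\bar W)^+\Big(\xi_2+(x_0-x)(W)+\big[x(W)-x(\bar W)-J(\bar W)(W-\bar W)\big]\Big).$$
The bracket is $O(|\bar W-W|^\sigma)$, hence also $O(|\bar W-W|)$. This gives the moment bound. The term $J(\bar W)^+\xi_2$ is centered by independence, so the bias is $O(h^s+\delta^\sigma)$. ∎

### B.4 Regression on noisy positions

Each chart defines an algorithm $A_{\vartheta,x}$ as follows. Given a new sample, compute its position $\hat W$, and let $a$ be the projection of $\hat W$ on $I$. Let $\Lambda(y)=(1-|y|)_+$, and let $\phi(y)$ be the vector of monomials of degree at most $p$. For $t$ in group 2, put
$$Y_t=\frac{\hat W_t-a}h,\qquad\hat G=\frac1k\sum_t\Lambda(Y_t)\phi(Y_t)\phi(Y_t)^\top .$$
Let $3\lambda$ be the smallest eigenvalue of the matrices $L^{-1}\int_O\Lambda\phi\phi^\top$, where $O$ ranges over the orthants of $\mathbb R^D$. It is positive, since a nonzero polynomial cannot vanish on an open set.

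On the event $\Omega=\{\lambda_{\min}(\hat G)\ge\lambda\}$, the algorithm returns a minimizer of $\sum_t\gamma_t\hat R_t^{(3)}$, where
$$\gamma_t=\frac1k\Lambda(Y_t)\,\phi(0)^\top\hat G^{-1}\phi(Y_t).$$
Outside $\Omega$, it returns the ERM on the third block of the new sample.

**Lemma 11.** *There is $\kappa=\kappa(D,s,L)\in(0,1]$ such that, if $\delta\le\kappa h$ and $k\ge1$, every fixed accurate chart satisfies*
$$\mathbb E\,\mathcal E(A_{\vartheta,x})-\mathcal E^*\lesssim\beta+\sqrt{\frac d{nk}},$$
*where the expectation is over group 2.*

**Proof.** In Steps 1 to 3, we condition on the new task and on its first two blocks. Then $a\in I$ is fixed, and the tasks of group 2 remain i.i.d. Let $e_t=\hat W_t-W_t$ and $Y_t^0=(W_t-a)/h$. Let $\chi_t$ and $\chi_t^0$ be the indicators of $|Y_t|\le1$ and $|Y^0_t|\le1$.

*Step 1: local moments.* If $\chi_t=1$ or $\chi_t^0=1$, then $1+|Y^0_t|\le2+|e_t|/h$. Hence
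$$\chi_t+\chi_t^0\le2\,(2+|e_t|/h)^{D+1}(1+|Y_t^0|)^{-D-1}.$$
Multiply by $|e_t|^j$ and integrate, first given the task and then over $W_t$. Lemma 10, $\delta\le h$ and $q\le L$ give, for $0\le j\le4$,
$$\mathbb E[(\chi_t+\chi_t^0)|e_t|^j]\lesssim h^D\delta^j.\tag{6}$$
The averages $M_j=k^{-1}\sum_t\chi_t|e_t|^j$ therefore satisfy
$$\mathbb EM_j\lesssim\delta^j,\qquad\mathbb EM_1^4\lesssim\delta^4.\tag{7}$$
For the last bound, expand the fourth power. By (6), the terms with $i$ distinct indices contribute $O(k^{i-4}\delta^4)$, and $k\ge1$.

We also note that any fixed Lipschitz function $F$ supported in the unit ball satisfies
$$|F(Y_t)-F(Y_t^0)|\lesssim(\chi_t+\chi_t^0)|e_t|/h.\tag{8}$$

*Step 2: the design is well conditioned.* Take $F=\Lambda\phi\phi^\top$. Since $a\in I$ and $h\le1/2$, there is an orthant $O$ such that $a+hy\in I$ for all $y\in O$ with $|y|\le1$. Thus $G^0=h^{-D}\mathbb EF(Y_t^0)$ has smallest eigenvalue at least $3\lambda$.

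By (6) and (8), $\|\mathbb E\hat G-G^0\|\lesssim\delta/h$, which is at most $\lambda$ if $\kappa$ is small enough. By (6) with $j=0$, the entries of $\hat G$ have variance $O(1/k)$. Chebyshev's inequality gives
$$\mathbb P(\Omega^c)\lesssim1/k.\tag{9}$$

On $\Omega$, we have $|\gamma_t|\lesssim\chi_t/k$ and $\sum_t\gamma_t\phi(Y_t)=\phi(0)$. The weights thus reproduce polynomials of degree at most $p$. In particular, $\sum_t\gamma_t=1$ and $\sum_t\gamma_t\hat W_t=a$.

*Step 3: the weighted risk is close to the risk at one position.* On $\Omega$, define
$$\tilde W=\sum_t\gamma_tW_t=a-\sum_t\gamma_te_t,\qquad\Xi=\sup_\theta\Big|\sum_t\gamma_tR_t(\theta)-r(\tilde W,\theta)\Big|.$$
Then $|\tilde W-a|\lesssim M_1$. We claim that
$$\mathbb E[\Xi\,\mathbf 1_\Omega]\lesssim\beta+(nk)^{-1/2}.\tag{10}$$

Fix $\theta$ and let $f=r(\cdot,\theta)$. All bounds below are uniform in $\theta$. Expanding $f(W_t)$ to first order at $\hat W_t$, and $f(\tilde W)$ to first order at $a$, gives
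$$\begin{aligned}\sum_t\gamma_tf(W_t)-f(\tilde W)={}&\sum_t\gamma_t\big(f(\hat W_t)-f(a)\big)\\&-\sum_t\gamma_t\big\langle\nabla f(\hat W_t)-\nabla f(a),e_t\big\rangle+O(M_\sigma+M_1^\sigma).\end{aligned}$$
By Taylor's formula and polynomial reproduction, the first sum is $O(h^sM_0)$.

For $s>2$, a term-by-term bound on the second sum gives only $h\delta$, which is too large. We use cancellation instead. When $|Y_t|\le1$,
$$\nabla f(\hat W_t)-\nabla f(a)=h\,Q_f(Y_t)+O(h^{s-1}),$$
where $Q_f$ is a vector of polynomials of degree at most $p-1$ with bounded coefficients, and $Q_f=0$ if $p=1$. Since $\|\hat G^{-1}\|\le1/\lambda$, the second sum is
$$O\Big(h^{s-1}M_1+h\sum_{|\nu|\le2p}|V_\nu|\Big),\qquad\text{where }V_\nu=\frac1k\sum_t\Lambda(Y_t)Y_t^\nu e_t$$
and $\nu$ ranges over multi-indices. The $V_\nu$ depend neither on $\theta$ nor on $\hat G^{-1}$, and they are sums of i.i.d. terms. By (6), $\mathbb E|V_\nu-\mathbb EV_\nu|\lesssim\delta/\sqrt k$. With $F(y)=\Lambda(y)y^\nu$,
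$$\mathbb EV_\nu=h^{-D}\,\mathbb E[F(Y_t^0)e_t]+h^{-D}\,\mathbb E[(F(Y_t)-F(Y_t^0))e_t].$$
As $Y_t^0$ is a function of $W_t$, the first term is $O(\beta)$ by the bias bound of Lemma 10. The second is $O(\delta^2/h)$ by (6) and (8). Together with (7), this gives
$$\mathbb E[\Xi\,\mathbf 1_\Omega]\lesssim h^s+\delta^\sigma+h^{s-1}\delta+h\beta+\delta^2+h\delta/\sqrt k .$$
Since $\delta\le h$ and $\delta/\sqrt k\le(nk)^{-1/2}+h^s$, claim (10) follows.

*Step 4: conclusion.* Let $W$ be the position of the new task and $\hat\theta$ the output of the algorithm. Set $\tilde W=W$ outside $\Omega$. On $\Omega$,
$$\Delta(\tilde W,\hat\theta)\le2\,\Xi+2\sup_\theta\Big|\sum_t\gamma_t(\hat R^{(3)}_t-R_t)(\theta)\Big|,\qquad|\gamma|^2\lesssim M_0/k .$$
Given the tasks, all third blocks are independent of $\gamma$ and $\Omega$. We use (7), (10) and Lemma 7 on $\Omega$, and (9) and Lemma 7 outside $\Omega$. This yields
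$$\mathbb E\,\Delta(\tilde W,\hat\theta)\lesssim\beta+\sqrt{\frac d{nk}}+\frac1k\sqrt{\frac dn}\lesssim\beta+\sqrt{\frac d{nk}} .$$
Finally, $|a-W|\le|\hat W-W|$, so $|\tilde W-W|\lesssim|\hat W-W|+M_1$. Lemma 10 and (7) give $\mathbb E[|\tilde W-W|^4\mid W]\lesssim\delta^4$. Theorem 1 completes the proof. ∎

### B.5 End of the proof

**Finite $s$.** Let $h_*=(d/(nT))^{1/(2s+D)}$ and $h=\max\{h_*,2/(\kappa\sqrt n)\}$. If $c_*$ is small enough, (4) gives $h\le1/2$ and $h^{s-1}\le\kappa/2$, so that $\delta\le\kappa h$. It also gives $Th_*^D=d/(nh_*^{2s})\ge c_*^{-2}$, so that $k\ge1$.

Let $\mathcal A$ consist of the ERM on the third block and of all the algorithms $A_{\vartheta,x}$. Then $\log|\mathcal A|\lesssim d+h^{-D}\le2dh^{-D}$. In Lemma 8, we compare with an accurate chart on the event of Lemma 9, and with ERM otherwise. The accurate chart depends only on group 1 and on the environment, so Lemma 11 applies to it. We obtain
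$$\mathcal E(\hat\theta)-\mathcal E^*\lesssim n^{-\sigma/2}+h^s+\sqrt{\frac d{nTh^D}}+\Big(\sqrt{\frac d{nT}}+\frac1T\Big)\min\Big\{1,\sqrt{\frac dn}\Big\}.$$
The last term is at most $2\sqrt{d/(nT)}$, hence at most twice the third. The third is at most $h_*^s$, and $h^s\lesssim h_*^s+n^{-\sigma/2}$. The total is $O(\psi_0)$.

**Flat case.** Let $\mathcal A$ consist of the ERM on the third block and of the procedures of Section 4.3, run with the past tasks of group 2, for all $\Psi\subseteq\Theta_0$ with $1\le|\Psi|\le N$. Then $\log|\mathcal A|\lesssim d$, and one can take $d_\Psi=1+\log N$.

Except with probability $O(\sqrt{d/(nT)}+1/T)$, the events of Lemma 9 and Proposition 4 both hold. In that case, we compare with a set $\Psi$ satisfying (5). Otherwise we compare with ERM. Lemma 8 gives $\mathcal E(\hat\theta)-\mathcal E^*\lesssim1/n+\sqrt{d/(nT)}$. ∎

## Appendix C. Proofs of Theorem 2(b) and Proposition 3

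### C.1 The construction

Let $b=\lfloor d\rfloor$ and $\Theta=\{-1,1\}^b\sqcup\{1,\dots,D\}$. Since $d\ge2+\log D$, we have $|\Theta|\le\mathrm e^d$, so Assumption 1 holds. An observation is $z=(x,y,u)\in\{1,\dots,b\}\times\{-1,1\}\times\{0,1\}^D$. The losses of a sign vector $\theta$ and of an index $j$ are
$$\ell(z,\theta)=\mathbf 1\{\theta_x\ne y\},\qquad\ell(z,j)=(3+u_j)/4 .$$

An environment is specified by functions $f_1,\dots,f_b\in\mathcal H(s,2)$ that map $I$ into $[-1,1]$. The position $W$ is uniform on $I$. Given $W=w$, the variable $X$ is uniform and $\mathbb E[Y\mid X=i]=f_i(w)$. The $U_j$ are Bernoulli variables with means $w_j$, independent of each other and of $(X,Y)$. Thus
$$r(w,\theta)=\frac12-\frac1{2b}\sum_i\theta_if_i(w),\qquad r(w,j)=\frac{3+w_j}4,$$
and Assumption 2 holds for $L\ge4\sqrt D$.

An index has a larger risk than a uniformly random sign vector. We may therefore assume that the learner returns a sign vector, for which
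$$\Delta(w,\theta)=\frac1b\sum_i|f_i(w)|\,\mathbf 1\{\theta_if_i(w)<0\},\qquad w\in I.\tag{11}$$

Let $\psi_1=\min\{1,\sqrt{d/n},(d/(nT))^{s/(2s+D)}\}$. Since $\psi\le\psi_1+n^{-\sigma/2}$, it suffices to prove lower bounds of orders $\psi_1$ and $n^{-\sigma/2}$ separately.

### C.2 The cost of learning the environment

We use Assouad's method. Let $s<\infty$, and let $\varphi$ be a nonzero smooth function with $0\le\varphi\le1$, supported in the interior of $I$. For an integer $K\ge1$ and independent uniform signs $\omega_{c,i}$, set
$$f_i(w)=\eta\sum_{c\in\{0,\dots,K-1\}^D}\omega_{c,i}\,\varphi(Kw-c),\qquad\eta=\min\Bigg\{c_1K^{-s},\sqrt{\frac b{8n(1+TK^{-D})}}\Bigg\}.$$
For a small enough $c_1=c_1(D,s)\le1/2$, these functions belong to $\mathcal H(s,2)$.

Reveal all the positions to the learner. Condition on $W_{T+1}$, which lies in some cell $c$, and on all the signs except $\omega_{c,i}$. This sign affects only the observations with $X=i$ from tasks in cell $c$. Their expected number is $n(1+TK^{-D})/b$. By (F3), the divergence between the two possible laws of the data is at most $4\eta^2n(1+TK^{-D})/b\le1/2$. So $\hat\theta_i\ne\omega_{c,i}$ with probability at least $1/4$.

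By (11), the excess risk averaged over the signs is at least $(\eta/4)\int\varphi$. Taking $K=\lceil(nT/d)^{1/(2s+D)}\rceil$ gives $\eta\gtrsim\psi_1$. In the flat case, the same argument applies with $K=1$ and $\varphi\equiv1$.

### C.3 The cost of locating the new task

Here the environment is fixed and known, so past tasks carry no information.

**Case $s\ge2$, including the flat case.** Take $f_i(w)=2w_1-1$ for all $i$. The sample contains $2n$ Bernoulli variables with mean $W_1$, the first coordinate of the position. Their sum $S$ is sufficient for $W_1$ and uniform on $\{0,\dots,2n\}$. The posterior mean of $W_1-1/2$ is $(S-n)/(2n+2)$. The smallest possible excess risk is therefore
$$\mathbb E\Big|W_1-\frac12\Big|-\frac{\mathbb E|S-n|}{2n+2}=\frac14-\frac n{2(2n+1)}=\frac1{4(2n+1)} .$$

**Case $1<s<2$.** Let $\varphi_1$ be a nonzero smooth function on $\mathbb R$ with $|\varphi_1|\le1$ and $\varphi_1(x+1)=-\varphi_1(x)$. Take $K=\lceil5\sqrt n\rceil$ and $f_i(w)=c_1K^{-s}\varphi_1(Kw_1)$, with $c_1\le1/2$ small enough for smoothness.

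For $w_1\in[1/4,1/2]$, adding $1/K$ to $w_1$ changes the sign of every $f_i$. The divergence between the laws of the two samples is at most $n(16/3+4)/K^2\le1/2$. The first term bounds the contribution of $U_1$ by its $\chi^2$ divergence, and the second comes from (F3). By (F3) and (11), the excess risk is at least
$$\frac14\int_{1/4}^{1/2}c_1K^{-s}|\varphi_1(Kx)|\,dx\gtrsim n^{-s/2}.$$
This completes the proof of Theorem 2(b). ∎

### C.4 Proof of Proposition 3

Take $f_i(w)=\eta(2w_1-1)$ with $\eta=1/(4\sqrt n)$, and condition on $\pi$ and $\alpha$. Every sign vector has excess risk at most $1/4$, and every index has excess risk at least $1/4$. Conditioning the Gibbs posterior on the sign vectors therefore does not increase its risk. If they have prior mass zero, we use a fixed sign vector instead.

The resulting rule depends only on the pairs $(X,Y)$. Under $w_1$ and $1-w_1$, the optimal signs are opposite, and the joint laws of these pairs have divergence at most $4n\eta^2=1/4$. By (F3) and (11), the excess risk is at least $(\eta/4)\,\mathbb E|2W_1-1|=1/(32\sqrt n)$. ∎

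**Remark 12.** The same constructions show what happens when an ingredient is removed.

- *Without past tasks*, Section C.2 with $T=0$ and $K=1$ gives a lower bound of order $\min\{1,\sqrt{d/n}\}$.
- *Without diversity*, delete $U$ and the indices in Section C.4. The bound $1/(32\sqrt n)$ then holds for every meta-learner and every $T$.
- *Without spread*, take $f_i(w)=2w_1-1$, and $W_1=1/2\pm1/(8\sqrt n)$ with equal probabilities, independently of the other coordinates. The two sample laws have divergence at most $1/2$, so every meta-learner has excess risk at least $1/(16\sqrt n)$.
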